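# The distortion of an NCP function and sharp complexity exponents for interior Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the choice of an NCP function affects the worst-case number of interior Newton steps for monotone linear complementarity problems with the feasible starting point $x=y=(1,\dots,1)^T$. We treat symmetric NCP functions that satisfy scale-invariant derivative bounds on the positive quadrant. To such a function we attach its distortion $\Omega(\varepsilon)$, which measures how much the product $ab$ varies along a level curve. Following the Newton path to accuracy $\varepsilon$ inside a fixed neighbourhood takes $\sqrt{\Omega(\varepsilon)}$ steps in the worst case, up to factors polynomial in the dimension and in $\log(1/\varepsilon)$. The lower bound holds for all search directions and is attained in dimension $O(\log(1/\varepsilon))$. For the functions $\|(a,b)\|_p^q-\mathrm{sgn}(a+b)|a+b|^q$ with $p,q>1$, the count is $\varepsilon^{-|1/2-1/q|}$, so path following is polynomial exactly when $q=2$. For the damped Newton method with positive iterates and residual components of comparable size, the exponent is exactly twice as large. When $q>2$, no step size rule that preserves positivity makes the damped Newton method polynomial.

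*2020 Mathematics Subject Classification.* 90C33, 90C60, 90C51.

*Key words and phrases.* Linear complementarity problem, NCP function, Newton method, iteration complexity, lower bound.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, the Linear Complementarity Problem (LCP) asks for $z=(x,y)$ with

$$x\ge0,\quad y\ge0,\quad y=Mx+h,\quad x^Ty=0. \tag{1.1}$$

It is *monotone* if $u^TMu\ge0$ for all $u$. Monotone LCPs include linear and convex quadratic programs, see [8].

An *NCP function* is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is $\{a\ge0,\ b\ge0,\ ab=0\}$. Any such function turns (1.1) into the equation

$$\mathrm H(z):=\big(Mx+h-y,\ \phi(x_1,y_1),\dots,\phi(x_n,y_n)\big)=0, \tag{1.2}$$

to which Newton-type methods can be applied. Many NCP functions have been proposed (e.g., [5, 9, 14, 15]). Tang, Zhou, Alcantara and Chen [19] combined several of them in the family

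$$\phi_{p,q}(a,b)=\|(a,b)\|_p^q-\mathrm{sgn}(a+b)|a+b|^q,\qquad p>1,\ q\ge1, \tag{1.3}$$

which is continuously differentiable for $q\ge p$. They observed that their Levenberg-Marquardt method slows down as the exponents grow, and they ran their largest tests with $p=q=2$. Local convergence theorems hold for whole ranges of parameters and do not explain such differences. This raises a basic question: which property of $\phi$ decides how many Newton steps (1.2) requires?

Existing complexity results mostly concern smoothing methods, which add a parameter to $\phi$. The bounds of Burke and Xu [4] depend on the conditioning of $M$, and the bound of Hotta, Inaba and Yoshise [10] is polynomial in $1/\varepsilon$. Dai, Diao, Liu and Zhang [6] recently obtained a polynomial smoothing method for symmetric cone programs. For a globalized Newton-min method, a lower bound of $n$ iterations is given in [7]. We know of no result that determines the complexity of (1.2) as a function of $\phi$.

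In this paper, we give such a result in the usual setting of interior-point theory. Let $e$ be the all-ones vector, and let $\mathcal L_n$ be the class of monotone LCPs of dimension $n$ with $Me+h=e$. Diagonal scaling brings any monotone LCP with a known central point into this form, and the self-dual model of a linear program has this form [18]. We start at $z^0=(e,e)$. The curve that Newton's method traces with infinitesimal steps is the *Newton path*

$$\mathrm H(z)=\tau\,\mathrm H(z^0),\qquad 0<\tau\le1. \tag{1.4}$$

It lies in the positive orthant, and we study methods that remain there. Outside the orthant, the Jacobian of (1.2) for $\phi_{p,q}$ with $q>1$ can be singular even when $n=1$ and $M=1$. Our results are as follows.

**(a)** For every *log-regular* NCP function (Definition 2.1), the worst-case number of steps needed to follow (1.4) to $\tau=\varepsilon$ inside a fixed neighbourhood is $\sqrt{\Omega(\varepsilon)}$, up to factors polynomial in $n$ and $\log(1/\varepsilon)$. Here $\Omega$ is the distortion defined in (2.4). The lower bound requires $n$ to be at least of order $\log\Omega(\varepsilon)$, and it allows arbitrary directions (Theorems 3.2 and 4.5). Hence path following is polynomial if and only if the distortion is polylogarithmic.

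**(b)** For $\phi_{p,q}$ with $p,q>1$, this number is $\varepsilon^{-|1/2-1/q|}$. The exponent does not depend on $p$ and vanishes only at $q=2$ (Corollary 4.6).

**(c)** For the same functions, the damped Newton method with positive iterates and comparable residual components has the sharp exponent $|1-2/q|$. If $q>2$, it needs at least $\varepsilon^{-(1/2-1/q)}$ steps in the worst case, up to logarithmic factors, under every step size rule that preserves positivity (Theorem 5.1).

Several ingredients are due to others. The function $\phi_{2,2}$ equals $-2ab$ on the positive quadrant. In this case our upper bounds are those of Kojima, Mizuno and Yoshise [12] and Monteiro, Adler and Resende [16], and our proofs adapt their arguments and the target-following analysis of [11]. The core of our hard instance is a rescaling of Murty's triangular matrix [17]. Counting the segments of a polygonal path in a neighbourhood of a curve is an idea from [1, 2, 3]. The examples in [1, 3] concern central paths and need $\log(1/\varepsilon)$ to be exponential in $n$. In ours, for $q\ne2$, $\log(1/\varepsilon)$ is linear in $n$.

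Section 2 introduces log-regular functions and their distortion. Section 3 gives the path-following method, and Section 4 proves the matching lower bound. Section 5 treats the damped Newton method. Section 6 contains conclusions.

We write $z_i=(x_i,y_i)$, and $\mathbb R^n_{++}$ is the open positive orthant. Always $\varepsilon\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\phi$ and on the neighbourhood parameter $\Gamma$, and they may change from line to line. The notation $\alpha\asymp\beta$ means $c\beta\le\alpha\le C\beta$.

## 2. Properties of log-regular NCP functions

An NCP function has no zero in $\mathbb R^2_{++}$. On this quadrant we work with the normalized function

$$g(a,b):=\phi(a,b)/\phi(1,1).$$

**Definition 2.1.** *An NCP function is* log-regular *if $g$ is symmetric and twice continuously differentiable on $\mathbb R^2_{++}$, and there is $L\ge1$ such that on $\mathbb R^2_{++}$*

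$$L^{-1}g\le ag_a\le Lg,\qquad a^2|g_{aa}|+ab|g_{ab}|+b^2|g_{bb}|\le Lg. \tag{2.1}$$

Such a $g$ is positive and increasing in each variable. Integrating the first condition gives

$$s^{1/L}g(a,b)\le g(sa,b)\le s^Lg(a,b),\qquad s\ge1, \tag{2.2}$$

and likewise in $b$. For $t\in(0,1]$, define $\nu(t)$ by $g(1,\nu(t))=t$. By (2.2), $\nu$ is increasing and

$$t^L\le\nu(t)\le1,\qquad \nu(st)\le s^{1/L}\nu(t)\quad(0<s\le1). \tag{2.3}$$

The *distortion* of $\phi$ is

$$\Omega(\varepsilon):=\max\Big\{\frac{AB}{ab}\ :\ (A,B),(a,b)\in(0,1]^2,\ \ g(A,B)=g(a,b)\ge\varepsilon\Big\}. \tag{2.4}$$

All coordinates in (2.4) are at least $\nu(\varepsilon)$. So the maximum is attained, and $1\le\Omega(\varepsilon)\le\varepsilon^{-2L}$.

**Lemma 2.2.** *Let $\phi$ be log-regular, $K,R\ge1$ and $t\in[\varepsilon,1]$. If $g$ takes values in $[t/K,Kt]$ at two points $(A,B),(a,b)\in(0,R]^2$, then $AB\le(KR)^C\,\Omega(\varepsilon)\,ab$. In particular, $\Omega(\varepsilon/K)\le K^C\Omega(\varepsilon)$.*

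*Proof.* It suffices to move each point to the curve $\{g=t\}\cap(0,1]^2$ while changing its coordinates by factors of at most $(KR)^C$. Division by $R$ gives a point $(a',b')\in(0,1]^2$ with value in $[t/(KR^{2L}),Kt]$. If this value exceeds $t$, we shrink $a'$ by a factor of at most $K^L$. Otherwise we follow $(\min\{1,sa'\},\min\{1,sb'\})$ for $s\ge1$. Until this point reaches $(1,1)$, where $g=1\ge t$, its value is at least $s^{1/L}g(a',b')$. Hence the level $t$ is reached at some $s\le(KR^{2L})^L$. The last assertion follows by taking $R=1$ and $t=\varepsilon$. □

**Proposition 2.3.** *For $p,q>1$, the function $\phi_{p,q}$ is log-regular, and*

$$g(a,b)\asymp ab\max\{a,b\}^{q-2},\qquad \nu(t)\asymp t,\qquad \Omega(\varepsilon)\asymp\varepsilon^{-|1-2/q|}. \tag{2.5}$$

*Proof.* Let $\psi(\rho)=(1+\rho)^q-(1+\rho^p)^{q/p}$, so that $g(a,b)=a^q\psi(b/a)/\psi(1)$. By symmetry we may assume $\rho=b/a\le1$. Since $p>1$, as $\rho\downarrow0$ we have

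$$\psi(\rho)/\rho\to q,\qquad \psi'(\rho)\to q,\qquad \rho\psi''(\rho)\to0. \tag{2.6}$$

With $N=\|(a,b)\|_p<a+b$,

$$\psi(1)g_a=q\big[(a+b)^{q-1}-N^{q-1}(a/N)^{p-1}\big]>0,$$

and similarly $g_b>0$. Thus $bg_b/g=\rho\psi'/\psi$ and $ag_a/g=q-\rho\psi'/\psi$ are continuous and positive for $\rho\in(0,1]$. Their limits at $0$ are $1$ and $q-1$, which gives the first condition in (2.1). Each of $a^2g_{aa}$, $abg_{ab}$, $b^2g_{bb}$ is $a^q$ times a fixed linear combination of $\psi$, $\rho\psi'$, $\rho^2\psi''$. So (2.6) gives the second condition.

The first two relations in (2.5) follow from $\psi(\rho)\asymp\rho$. On the curve $\{g=t\}\cap(0,1]^2$, the number $r=\max\{a,b\}$ ranges over $[t^{1/q},1]$, and $ab\asymp tr^{2-q}$. This proves the third relation. □

**Lemma 2.4.** *Let $\phi$ be log-regular and $(M,h)\in\mathcal L_n$. Suppose that $z>0$, $y=Mx+h$, and $t/2\le g(z_i)\le2t$ for all $i$, where $t\in[\varepsilon/2,1]$. Then $\max_ix_iy_i\le D\min_ix_iy_i$, where*

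$$D=Cn^C\Omega(\varepsilon)\ \text{ in general},\qquad D=C\big(n\varepsilon^{-1/q}\big)^{|q-2|}\ \text{ for }\phi_{p,q}\ (q>1). \tag{2.7}$$

*Proof.* If $x_i,y_i\ge1/2$, then $g(z_i)\le2$ and (2.2) give $x_i,y_i\le C$. Hence $x_iy_i\le(x_i+y_i)/2+C$ for every $i$. Monotonicity gives $(x-e)^T(y-e)\ge0$, that is, $\|z\|_1\le n+x^Ty$. Therefore $\|z\|_1\le Cn$, and Lemma 2.2 yields the first value of $D$. For $\phi_{p,q}$, we have $x_iy_i\asymp tr_i^{2-q}$ with $(t/2)^{1/q}\le r_i:=\max\{x_i,y_i\}\le Cn$. □

The next property is needed only in Section 5.

**Proposition 2.5.** *Let $\phi=\phi_{p,q}$ with $q>1$. Then $G:=g^{1/q}$ is concave on $\mathbb R^2_{++}$. Moreover, for $w=(a,b)$ and $w^+=(a^+,b^+)$ in $\mathbb R^2_{++}$,*

$$\nabla G(w)^Tw^+\ge(1+c\Delta^2)\,G(w^+),\qquad \Delta:=\min\Big\{1,\Big|\log\frac{b^+/a^+}{b/a}\Big|\Big\}. \tag{2.8}$$

*Proof.* Write $G(a,b)=af(b/a)$. Then

$$1+\rho=\big\|\big(\|(1,\rho)\|_p,\ \psi(1)^{1/q}f(\rho)\big)\big\|_q .$$

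On $\mathbb R^2_{++}$ the $q$-norm is smooth and convex with positive partial derivatives, and $\|(1,\rho)\|_p$ has a positive second derivative. Differentiating the identity twice therefore gives $f''<0$. So $G$ is concave.

The positive continuous function $\chi(\rho)=-\rho^2f''(\rho)/f(\rho)$ satisfies $\chi(1/\rho)=\chi(\rho)$ by symmetry. By (2.6) it tends to $(q-1)/q^2$ as $\rho\downarrow0$. Hence $\chi\ge c$. Let $\rho=b/a$ and $\rho^+=b^+/a^+$, and let $I$ be the interval between them. Then

$$\frac{\nabla G(w)^Tw^+-G(w^+)}{a^+}=f(\rho)+f'(\rho)(\rho^+-\rho)-f(\rho^+)=\int_I|\rho^+-\sigma|\,\frac{\chi(\sigma)f(\sigma)}{\sigma^2}\,d\sigma .$$

The part of $I$ where $|\log(\sigma/\rho^+)|\le\Delta$ has length at least $\rho^+\Delta/2$. On it, $\sigma\le3\rho^+$ and $f(\sigma)\ge cf(\rho^+)$. So the integral is at least $c\Delta^2f(\rho^+)$. □

**Remark 2.6.** For $q=1$, the function $\phi_{p,q}$ is not log-regular, and the situation is different. For example, $a+b-\sqrt{a^2+b^2}=t>0$ implies $(a-t)(b-t)=t^2/2$. So if $z$ lies on the Fischer-Burmeister Newton path of a problem in $\mathcal L_n$, with common value $t$, then $(z-tz^0)/(1-t)$ lies on the classical central path. We make no complexity claim for $q=1$.

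## 3. A Newton path-following method

From now on, $\phi$ is log-regular and $\Gamma>1$ is fixed. Consider a polygonal path $z(s)\in\mathbb R^{2n}_{++}$ and a continuous function $\tau(s)\in(0,1]$, where $s\in[0,1]$, $z(0)=z^0$ and $\tau(0)=1$. We call the path *admissible* if, for all $s$,

$$\|Mx+h-y\|_\infty\le\Gamma\nu(\tau),\qquad g(z_i)\le\Gamma\tau\ \text{ for all } i, \tag{3.1}$$

$$g(z_i)\ge\tau/\Gamma\ \text{ for all } i. \tag{3.2}$$

It *reaches level $\varepsilon$* if $\tau(1)\le\varepsilon$. For $\phi_{p,q}$, condition (3.1) says that every component of $\mathrm H$ is $O(\tau)$.

Let $N(n,\varepsilon)$ be the least positive integer $K$ such that every problem in $\mathcal L_n$ has an admissible path with at most $K$ segments that reaches level $\varepsilon$. This number bounds from below the worst-case iteration count of any method whose steps form an admissible path, whether it uses Newton, Levenberg-Marquardt, inexact or other directions.

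**Algorithm 3.1** (*A Newton path-following method*)

**Step 0:** Choose $\delta\in(0,1/2)$. Set $z^0:=(e,e)$, $\tau_0:=1$ and $k:=0$.

**Step 1:** If $\tau_k\le\varepsilon$, then stop.

**Step 2:** Set

$$\theta_k:=\delta\sqrt{\frac{\min_ix_i^ky_i^k}{(x^k)^Ty^k}},\qquad \tau_{k+1}:=(1-\theta_k)\tau_k .$$

**Step 3:** Solve $\mathrm H'(z^k)d^k=\tau_{k+1}\mathrm H(z^0)-\mathrm H(z^k)$.

**Step 4:** Set $z^{k+1}:=z^k+d^k$ and $k:=k+1$. Go to Step 1.

Each iteration solves one linear system, and the equation $y=Mx+h$ is preserved. The analysis rests on the following estimate.

**Lemma 3.1.** *Let $M$ be positive semidefinite and $z>0$. Let $d=(d_x,d_y)$ satisfy $d_y=Md_x$ and $\nabla g(z_i)^Td_i=f_i\,g(z_i)$ for all $i$. Put $\mu_i=x_iy_i$ and $\omega_i^2=(d_{x,i}/x_i)^2+(d_{y,i}/y_i)^2$. Then*

$$\sum_i\mu_i\omega_i^2\le L^4\sum_i\mu_if_i^2. \tag{3.3}$$

*In particular, $\mathrm H'(z)$ is nonsingular. If $\omega_i\le1/2$, then*

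$$|g(z_i+d_i)-(1+f_i)g(z_i)|\le C\omega_i^2g(z_i). \tag{3.4}$$

*Proof.* Let $u_i=d_{x,i}/x_i$ and $v_i=d_{y,i}/y_i$. By (2.1), $f_i=\pi_1u_i+\pi_2v_i$ with $\pi_1,\pi_2\in[1/L,L]$. Squaring and dividing by $\pi_1\pi_2$ gives

$$L^{-2}\omega_i^2+2u_iv_i\le L^2f_i^2.$$

Multiply by $\mu_i$, sum over $i$, and use $\sum_i\mu_iu_iv_i=d_x^TMd_x\ge0$. This proves (3.3), and taking all $f_i=0$ shows nonsingularity. If $\omega_i\le1/2$, the coordinates and the value of $g$ change by bounded factors along the step. So (3.4) follows from Taylor's formula and (2.1). □

**Theorem 3.2.** *Let $\delta$ be sufficiently small, depending only on $L$ and $\Gamma$. For every problem in $\mathcal L_n$, the iterates of Algorithm 3.1 form an admissible path, and the algorithm stops after at most $C\sqrt{nD}\log(2/\varepsilon)$ iterations, with $D$ as in (2.7). Consequently,*

$$N(n,\varepsilon)\le Cn^C\sqrt{\Omega(\varepsilon)}\,\log(2/\varepsilon).$$

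*Proof.* Write $\mu_i=x_i^ky_i^k$, $\mu_*=\min_i\mu_i$ and $g_i=g(z_i^k)$. We show by induction that $z^k>0$ and

$$\sum_i\mu_i(\tau_k/g_i-1)^2\le\delta^2\mu_*. \tag{3.5}$$

This holds for $k=0$. If it holds for $k$, then $|\tau_k/g_i-1|\le\delta$ for all $i$. Lemma 3.1 applies to $d^k$ with $f_i=(1-\theta_k)(\tau_k/g_i-1)-\theta_k$, and

$$\sum_i\mu_if_i^2\le2\delta^2\mu_*+2\theta_k^2\sum_i\mu_i=4\delta^2\mu_*.$$

Hence $\sum_i\mu_i\omega_i^2\le4L^4\delta^2\mu_*$ and $\omega_i\le2L^2\delta$. For small $\delta$, the point $z^{k+1}$ is positive, and each $\mu_i$ and $g_i$ changes by a bounded factor. Since $(1+f_i)g_i=\tau_{k+1}$, inequality (3.4) bounds the left side of (3.5) at $k+1$ by

$$C\sum_i\mu_i\omega_i^4\le C\delta^4\mu_*,$$

where $C$ depends only on $L$. For small $\delta$ this proves (3.5) at $k+1$.

Interpolate $\tau$ linearly along each step. Since $\theta_k\le\delta$ and $\omega_i\le2L^2\delta$, we have $g(z_i)/\tau=1+O(\delta)$ on the whole segment. So the path is admissible for small $\delta$. Finally, Lemma 2.4 gives $\theta_k\ge\delta/\sqrt{nD}$ as long as $\tau_k>\varepsilon$, which proves the iteration bound. □

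## 4. A matching lower bound

We use a pair with a large product $x_iy_i$ to drive a chain of pairs with small products. Each link of the chain doubles the number of oscillations. Monotonicity costs a factor of about $4$ in the product per link, so a distortion $\Omega$ pays for about $\sqrt\Omega$ oscillations.

We first fix the constants. Put $C_1=2(2^L\Gamma)^L+2\Gamma$ and $C_2=C_1\Gamma^L$. Choose a power $\kappa$ of $1/2$ and then a number $c_0\in(0,1)$ such that

$$4\kappa\le\big[\Gamma^2(1+C_2)^L\big]^{-L},\qquad \Gamma^{1+L}c_0^{1/L}\le\kappa,\qquad \Gamma^2c_0<\kappa^{2L}. \tag{4.1}$$

The construction takes a level $t\in(0,1]$, two points and an integer $m\ge1$ that satisfy

$$0<B\le A\le1,\qquad 0<b\le a\le1,\qquad g(A,B),\,g(a,b)\in[t/\Gamma,\Gamma t], \tag{4.2}$$

$$AB/(ab)\ge C_0\,m^{C_0}4^m. \tag{4.3}$$

The constant $C_0\ge1$ is fixed in Lemma 4.2. Since $g(1,b),g(1,B)\ge t/\Gamma$, we have

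$$\nu(t)\le\Gamma^L\min\{b,B\}. \tag{4.4}$$

Set $\lambda=2+2/m$ and $\beta=1/(16m)$. For $j=1,\dots,m$, set

$$S_j=\kappa\sqrt{AB}\,\lambda^{-j},\qquad X_j=\max\{a/4,S_j\},\qquad Y_j=\frac{S_j^2}{2mX_j}.$$

Then $S_j\le1/8$, $X_j\le1/4$ and $Y_j\le S_j/(2m)$. We define affine functions of $x=(x_0,\dots,x_m)$ by

$$\xi_0=x_0/A,\qquad \xi_j=x_j/X_j\quad(j\ge1),$$

$$u_1=\xi_0/\kappa-3,\qquad \eta_j=\xi_j+u_j,\qquad u_{j+1}=\lambda(\xi_j+\eta_j)-\lambda/2, \tag{4.5}$$

$$\tilde y_0=B\xi_0,\qquad \tilde y_j=Y_j\eta_j\quad(j\ge1).$$

Let $r_j=1-\tilde y_j(e)$. The hard instance has the complementary pairs $(x_j,y_j)$ and $(v_j,w_j)$ for $j=0,\dots,m$, and the equations

$$y_j=\tilde y_j(x)+r_jv_j,\qquad w_j=1+r_j(1-x_j). \tag{4.6}$$

The pairs $(v_j,w_j)$ serve only to make the all-ones point feasible.

**Lemma 4.1.** *The LCP (4.6) belongs to $\mathcal L_{2m+2}$, and $0\le r_j\le2$ for all $j$.*

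*Proof.* If $x=v=e$, then $y=w=e$. To check monotonicity, denote increments by a dot. Let $P_j=X_jY_j$, so that $\lambda^2P_{j+1}=P_j$ and $P_1\le\kappa^2AB$. The terms containing $r_j$ cancel in $\dot x^T\dot y+\dot v^T\dot w$. Since $4\dot\xi_j\dot\eta_j=(\dot\xi_j+\dot\eta_j)^2-\dot u_j^2$, the remaining sum telescopes by (4.5):

$$\dot x^T\dot y+\dot v^T\dot w=AB\dot\xi_0^2-\tfrac14P_1\dot u_1^2+\tfrac14P_m(\dot\xi_m+\dot\eta_m)^2\ge0 .$$

Now let $x=e$. Then $\tilde y_0=B/A\in(0,1]$, $0<S_j\xi_j\le1$ for $j\ge1$, and $|S_1u_1|\le1$. Moreover,

$$S_{j+1}u_{j+1}=S_ju_j+2S_j\xi_j-S_j/2.$$

Hence $|S_ju_j|\le2j-1$, and $|\tilde y_j|\le(S_j\xi_j+|S_ju_j|)/(2m)\le1$. □

**Lemma 4.2.** *If $C_0$ is sufficiently large, depending only on $L$ and $\Gamma$, then for $j=1,\dots,m$,*

$$C_1\nu(t)\le\beta Y_j\le1/2,\qquad g(\beta X_j,\beta Y_j)>\Gamma t. \tag{4.7}$$

*Proof.* Let $T=\kappa\lambda^{-m}\sqrt{AB/(ab)}$. Since $\lambda^m\le3\cdot2^m$, condition (4.3) gives $T\ge\kappa\sqrt{C_0m^{C_0}}/3$. We may assume $T\ge32m^2$. From $S_j\ge T\sqrt{ab}$ and $a\ge b$ we obtain

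$$Y_j=\frac{\min\{4S_j^2/a,\ S_j\}}{2m}\ge\frac{Tb}{2m}.$$

Thus $\beta Y_j\ge Tb/(32m^2)$ and $\beta X_j\ge a/(64m)$. By (4.4) and (2.2), it suffices that

$$\frac{T}{32m^2}\ge C_2\qquad\text{and}\qquad(64m)^{-L}\Big(\frac{T}{32m^2}\Big)^{1/L}>\Gamma^2.$$

For large $C_0$, both hold for all $m\ge1$. The bound $\beta Y_j\le1/2$ is clear. □

**Lemma 4.3.** *Suppose that a positive point satisfies (3.1) for the problem (4.6) with some $\tau\le t$. Then*

$$|y_j-\tilde y_j|\le C_1\nu(t)\qquad(0\le j\le m), \tag{4.8}$$

$$\min\{\xi_j,\,y_j/Y_j\}\le\beta\qquad(1\le j\le m), \tag{4.9}$$

$$\big|u_{j+1}-(\lambda|u_j|-\lambda/2)\big|\le1/m\qquad(1\le j<m). \tag{4.10}$$

*Proof.* The equations (4.6) hold with errors of at most $\Gamma\nu(t)$, and $\Gamma\nu(t)\le1/2$ by (4.7). Let $C'=(2^L\Gamma)^L$. By (2.2), if one coordinate of a complementary pair is at least $1/2$, then the other is at most $C'\nu(t)$.

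We prove (4.8) by induction on $j$, considering two cases.

*Case 1: $x_j\le1$.* Then $w_j\ge1/2$. So $0\le r_jv_j\le2C'\nu(t)$.

*Case 2: $x_j>1$.* Then $y_j\le C'\nu(t)$. We claim that $\tilde y_j\ge0$. This is clear for $j=0$. For $j\ge1$ we have $\xi_j>4$, so it suffices to show $u_j\ge-4$. We have $u_1\ge-3$. For $j\ge2$, the induction hypothesis, $y_{j-1}>0$ and (4.7) give $\eta_{j-1}\ge-\beta$. Hence $u_j\ge-\lambda\beta-\lambda/2\ge-4$. The claim yields $0\le r_jv_j\le(C'+\Gamma)\nu(t)$.

In both cases, $|y_j-\tilde y_j|\le r_jv_j+\Gamma\nu(t)\le C_1\nu(t)$.

Inequality (4.9) follows from $g(x_j,y_j)\le\Gamma t$ and (4.7). By (4.7) and (4.8), $|\eta_j-y_j/Y_j|\le\beta$, and so $|\min\{\xi_j,\eta_j\}|\le2\beta$. Finally,

$$\xi_j+\eta_j=|u_j|+2\min\{\xi_j,\eta_j\}$$

and $4\lambda\beta\le1/m$. Together with (4.5), this gives (4.10). □

**Proposition 4.4.** *Consider a path for (4.6) that starts at $z^0$ and reaches level $c_0t$. Suppose that it satisfies (3.1), and that it satisfies (3.2) at least for the pair $(x_0,y_0)$. Let $\rho_0=Y_m/X_m$. Then there are $2^{m-1}+1$ successive points on the path at which $y_m/x_m$ is alternately at least $15\rho_0$ and at most $\rho_0/15$. In particular, the path has at least $2^{m-1}$ segments.*

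*Proof.* Let $s''$ be the first parameter with $\tau=c_0t$, and let $s'$ be the last earlier parameter with $\tau=t$. On $[s',s'']$ we have $\tau\le t$, so Lemma 4.3 applies. We divide the proof into two parts.

**Part 1.** We show that $u_1\ge1$ at $s'$ and $u_1\le-1$ at $s''$.

At $s'$, (4.4) and (4.8) give $y_0\le B(\xi_0+C_2)$. If $\xi_0\le1$, then

$$t/\Gamma\le g(x_0,y_0)\le\xi_0^{1/L}(1+C_2)^L\,\Gamma t.$$

So $\xi_0\ge4\kappa$ in any case, which means $u_1\ge1$.

At $s''$, (2.3), (4.1) and (4.4) give

$$y_0\ge B\xi_0-\Gamma\nu(c_0t)\ge B(\xi_0-\kappa).$$

If $\xi_0\ge2\kappa$, then $g(x_0,y_0)\ge g(\kappa A,\kappa B)\ge\kappa^{2L}t/\Gamma>\Gamma c_0t$, which contradicts (3.1). Hence $u_1\le-1$.

**Part 2.** Since $\lambda/2-1/m=1$, inequality (4.10) gives

$$|u_j|\ge1\ \Longrightarrow\ u_{j+1}\ge1,\qquad\qquad u_j=0\ \Longrightarrow\ u_{j+1}\le-1.$$

Suppose that $u_j$ is alternately $\ge1$ and $\le-1$ at $\ell+1$ successive points of $[s',s'']$. By continuity, it has a zero between any two consecutive ones. So $u_{j+1}$ alternates in the same way at $2\ell+1$ points. By Part 1 and induction, $u_m$ alternates at $2^{m-1}+1$ points.

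Where $u_m\ge1$, we have $y_m/Y_m-\xi_m\ge1-\beta$. Then (4.9) gives $\xi_m\le\beta\le1/16$, so $y_m/x_m\ge15\rho_0$. In the same way, $y_m/x_m\le\rho_0/15$ where $u_m\le-1$. The last assertion holds because a ratio of positive affine functions is monotone on each segment. □

**Theorem 4.5.** *Let $\phi$ be log-regular. If $n\ge\log_2\Omega(\varepsilon)+2$, then*

$$N(n,\varepsilon)\ge\frac{c\,\sqrt{\Omega(\varepsilon)}}{\log^C(2/\varepsilon)}.$$

*Proof.* The assertion is trivial when $\Omega(\varepsilon)$ is below a fixed constant. So we may assume that $\varepsilon<c_0$, and that $\Omega':=\Omega(\varepsilon/c_0)$ is at least $4C_0$. Here we use $\Omega'\ge c\,\Omega(\varepsilon)$, which follows from Lemma 2.2.

Choose two points that attain $\Omega'$ on a level $t\ge\varepsilon/c_0$. By symmetry they may be taken to satisfy (4.2). Let $m$ be the largest integer satisfying (4.3). Then $2m\le\log_2\Omega(\varepsilon)\le2L\log_2(1/\varepsilon)$, and maximality gives

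$$2^m\ge c\sqrt{\Omega(\varepsilon)}\,/\log^C(2/\varepsilon). \tag{4.11}$$

Extend (4.6) to dimension $n$ by independent pairs with equations $y_i=x_i$. An admissible path that reaches level $\varepsilon\le c_0t$ projects to a path as in Proposition 4.4. So it has at least $2^{m-1}$ segments. □

**Corollary 4.6.** (i) *For a log-regular $\phi$, the number $N(n,\varepsilon)$ is bounded by a polynomial in $n$ and $\log(1/\varepsilon)$ if and only if $\Omega(\varepsilon)\le C\log^C(2/\varepsilon)$ for some $C$ and all $\varepsilon$.*

(ii) *For $\phi_{p,q}$ with $p,q>1$,*

$$\frac{c\,\varepsilon^{-|1/2-1/q|}}{\log^C(2/\varepsilon)}\ \le\ N(n,\varepsilon)\ \le\ C\,n^{(1+|q-2|)/2}\,\varepsilon^{-|1/2-1/q|}\log(2/\varepsilon),$$

*where the lower bound requires $n\ge C\log(2/\varepsilon)$. Thus $N$ is polynomially bounded if and only if $q=2$, and then $N=O(\sqrt n\log(2/\varepsilon))$.*

*Proof.* In (i), sufficiency is Theorem 3.2. For necessity, apply Theorem 4.5 with $n=\lceil\log_2\Omega(\varepsilon)\rceil+2=O(\log(2/\varepsilon))$. Part (ii) follows from the same two theorems, (2.5) and (2.7). □

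**Remark 4.7.** The lower bound does not rely on long input data. After enlarging $\Gamma$, we may take $A,B,a,b$ in (4.2) to be powers of $4$. The coefficients of (4.6) are then rational, with $O(m\log(2m)+\log(1/t))$ bits each. For $\phi_{p,q}$ with $q\ne2$, condition (4.3) can be met with $\log(1/t)=O(m)$. This gives, for every even $n\ge4$, a problem of polynomial input size on which an admissible path needs $2^{n/2-2}$ segments to reach a level $2^{-O(n)}$.

## 5. The damped Newton method

In this section, $\phi=\phi_{p,q}$ with $p,q>1$. We consider the iteration

$$\mathrm H'(z^k)d^k=-\mathrm H(z^k),\qquad z^{k+1}=z^k+\alpha_kd^k,\qquad \alpha_k>0, \tag{5.1}$$

started at $z^0=(e,e)$. A run is *interior* if all its iterates are positive. It is *balanced* if, in addition,

$$\max_ig(z_i^k)\le\Gamma\min_ig(z_i^k)\qquad\text{for all }k.$$

It has *accuracy $\varepsilon$* at step $k$ if $\|\mathrm H(z^k)\|_\infty\le\varepsilon\|\mathrm H(z^0)\|_\infty$, that is, if $\max_ig(z_i^k)\le\varepsilon$.

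The step sizes are otherwise unrestricted. They may come from the Armijo rule, from the derivative-free rule of [13] used in [19], or from full knowledge of the solution, provided that the run is interior or balanced as required below.

**Theorem 5.1.** (i) *For every problem in $\mathcal L_n$, a suitable constant step size gives a balanced run that attains accuracy $\varepsilon$ within*

$$C\,n^{1+|q-2|}\,\varepsilon^{-|1-2/q|}\log^2(2/\varepsilon)$$

*steps.*

(ii) *If $n\ge C\log(2/\varepsilon)$, there is a problem in $\mathcal L_n$ on which every balanced run needs at least $c\,\varepsilon^{-|1-2/q|}/\log^C(2/\varepsilon)$ steps to attain accuracy $\varepsilon$.*

(iii) *If $q>2$ and $n\ge C\log(2/\varepsilon)$, there is a problem in $\mathcal L_n$ on which every interior run needs at least $c\,\varepsilon^{-(1/2-1/q)}/\log^C(2/\varepsilon)$ steps to attain accuracy $\varepsilon$.*

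*Proof.* (i) Let $D\ge1$ be the second quantity in (2.7). For a small constant $c_1$, put

$$\alpha=\frac{c_1}{nD\log(2/\varepsilon)},\qquad \tau_k=(1-\alpha)^k.$$

Let $K$ be the first index with $\tau_K\le\varepsilon/2$, so that $K\le1+\alpha^{-1}\log(2/\varepsilon)$. Suppose that $k<K$, $z^k>0$, and

$$|\log(g(z_i^k)/\tau_k)|\le\tfrac12\log\min\{\Gamma,2\}\qquad\text{for all }i. \tag{5.2}$$

Apply Lemma 3.1 to $\alpha d^k$, for which $f_i=-\alpha$. With Lemma 2.4 we get $\omega_i^2\le L^4\alpha^2nD$. So $z^{k+1}>0$, and by (3.4) the left side of (5.2) grows by at most $C\alpha^2nD$. The total growth over $K$ steps is at most $Cc_1$. For small $c_1$, induction therefore gives (5.2) for all $k\le K$. This proves (i).

For (ii) and (iii) we first record a property of all interior runs. Let $G=g^{1/q}$. The Newton equation gives $\nabla G(z_i^k)^Td_i^k=-G(z_i^k)/q$. Since $G$ is positively homogeneous of degree one, Euler's identity yields

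$$\nabla G(z_i^k)^T(z_i^k+\alpha d_i^k)=(1-\alpha/q)\,G(z_i^k). \tag{5.3}$$

Suppose that one of the equations of the LCP is $y_l=x_l$. Then $d_l^k=-z_l^k/q$. Along the polygon through the iterates, let $\gamma$ be the common value of $x_l=y_l=G(z_l)$. It is affine on each segment, and its values at the iterates satisfy $\gamma_{k+1}=(1-\alpha_k/q)\gamma_k$. By (2.8), (5.3) and induction, $G(z_i)\le\gamma$ for all $i$ on the whole polygon. Hence (3.1) holds with $\tau=\gamma^q$, and accuracy $\varepsilon$ means $\tau\le\varepsilon$.

(ii) As in Theorem 4.5, we may assume that $\Omega(\varepsilon)$ is large. Take the instance from that proof, with at least one additional pair $y_l=x_l$. In a balanced run, $G(z_i^k)\ge\Gamma^{-1/q}\gamma_k$. By concavity of $G$, this inequality extends to the segments. So the polygon is admissible, and Proposition 4.4 applies.

Suppose that the run attains accuracy $\varepsilon$ after $K$ steps. Let $\Delta_k$ be the quantity $\Delta$ in (2.8) for $w=z_m^k$ and $w^+=z_m^{k+1}$. By (2.8) and (5.3),

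$$\prod_{k<K}(1+c\Delta_k^2)\le\frac{\gamma_K}{G(z_m^K)}\le\Gamma^{1/q},$$

and hence $\sum_k\Delta_k^2\le C$.

Now truncate the function $\log\big(y_m/(\rho_0x_m)\big)$ to the interval $[-1/2,1/2]$. The truncated function is monotone on each segment and changes by at most $\Delta_k$ on the $k$-th one. By Proposition 4.4, its total variation is at least $2^{m-1}$. The Cauchy-Schwarz inequality gives

$$4^{m-1}\le\Big(\sum_{k<K}\Delta_k\Big)^2\le CK.$$

Together with (4.11) and (2.5), this proves (ii).

(iii) We may assume that $\varepsilon$ is small. Use the construction of Section 4 with

$$t=\varepsilon/c_0,\qquad A=B=t^{1/q},\qquad(a,b)=(1,\nu(t)).$$

Both points lie on the level $t$, and $AB/(ab)\asymp\varepsilon^{-(1-2/q)}$. Let $m$ be the largest integer satisfying (4.3), and add independent pairs $y_i=x_i$ to reach dimension $n$.

Since $A=B$, we have $r_0=0$, and the equation for $y_0$ is $y_0=x_0$. So we may take $l=0$ above. Then every interior run satisfies (3.1), and $g(x_0,y_0)=\tau$ along its polygon. Proposition 4.4 shows that the run needs at least $2^{m-1}\ge c\,\varepsilon^{-(1/2-1/q)}/\log^C(2/\varepsilon)$ steps. □

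For example, $\phi_{2,3}$ is the first of the smooth functions of Ma et al. [14]. Its sharp exponents are $1/6$ for path following and $1/3$ for balanced damped Newton steps. For every $\phi_{p,2}$, both exponents are $0$.

## 6. Conclusions

For log-regular NCP functions and monotone LCPs with the feasible starting point $(e,e)$, the worst-case cost of following the Newton path is the square root of the distortion, up to factors polynomial in $n$ and $\log(1/\varepsilon)$. In the family $\phi_{p,q}$ with $q>1$, the parameter $p$ affects only constants. The degree $q$ determines the exponent, and $q=2$ is the only degree that gives polynomial path following or a polynomial balanced damped Newton method.

This agrees with the preference for $q=2$ in the experiments of [19]. However, our theorems do not cover that Levenberg-Marquardt method when its steps leave the neighbourhood (3.1)–(3.2), and they do not cover $q=1$. Two questions remain. The first is whether unbalanced interior step sizes can make (5.1) polynomial for $1<q<2$. The second is whether a similar invariant governs complementarity functions on second-order and semidefinite cones.
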